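# Threat Elimination with Noisy Data: An Integral Test on Privacy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu, and Wang (2026) show that voluntary disclosure prevents a marketplace from charging sellers for protection against an informed rival. Their theorem concerns a Hotelling duopoly in which data reveal a consumer exactly or not at all. We determine when it extends to every information structure, keeping their assumption that uniform prices are deterministic and unobserved before consent. Let $H$ be the distribution function of privacy costs, and let $I(H)=\int_0^{1/2}\frac{\ln H(u)}{\ln u}\,du$. If $I(H)=\infty$, a sole subscriber obtains no data, for any bounded valuation distribution, any number of uninformed rivals, and any signal. The condition is sharp. In the Hotelling market with valuation $v>2/3$ and privacy costs independent of location, $I(H)<\infty$ implies that a suitable technology with arbitrarily small errors supports an equilibrium with a positive threat. This case includes uniform, exponential, and lognormal costs. If also $v\notin[1,3/2]$, adding any share of privacy-insensitive consumers makes the equilibrium unique and keeps the threat bounded away from zero. In those markets, when all other consumers have a common cost $\bar c\to0$, the critical insensitive share is $\bar c^{(d+o(1))/\bar c}$, where $d=\min\{3v/2-1,1\}$.

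**Key words:** data monetization; voluntary disclosure; personalized pricing; information design; hold-up

## 1. Introduction

A marketplace seldom knows a shopper's exact willingness to pay. It sells scores and audience labels, and it decides how they are built. Privacy attitudes also vary: some shoppers strongly dislike being profiled, while others barely mind.

Both facts bear on whether consent rights protect sellers. Liu, Lu, and Wang (2026), henceforth LLW, split a seller's willingness to pay for data into a revenue gain and a *competition-threat effect*, the loss from declining while a rival subscribes. Their central result, Proposition 6, is that voluntary disclosure removes the threat. A lone subscriber would take all of an identified consumer's additional surplus, so nobody incurs a privacy cost to be identified.

That argument needs exact information. An imperfect score leaves some consumers a rent, which may cover a small privacy cost. This raises the question we study: *when does consent eliminate the threat regardless of how the platform builds its data product?*

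### 1.1. Approach and Contributions

We keep LLW's timing and contracts and allow any signal about an identified consumer.

Our first contribution extends threat elimination to all such signals. For bounded valuations, we bound the mass of identified consumers by a constant times $e^{-2I(H)}$. If $I(H)=\infty$, exclusive access therefore reproduces the no-data market. The bound allows any number of uninformed rivals and any dependence among valuations, privacy costs, and signals.

Second, we show that the condition is exact. In LLW's Hotelling market with independent privacy costs, the threat is zero for all technologies and equilibria if and only if $v\le2/3$ or $I(H)=\infty$. As in LLW, sellers play the symmetric no-data equilibrium when nobody is identified. Strictly positive privacy costs, which suffice under exact identification, do not suffice under noise. For $v\in(2/3,1)\cup(3/2,\infty)$, we also give a version of the criterion that requires no equilibrium selection.

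Third, we quantify the failure. For $v\ge3/2$, a finite integral, and sufficiently scaled-down privacy costs, noise can restore more than half of the threat available under mandatory collection. For $v\in(2/3,1)\cup(3/2,\infty)$ and a small common privacy cost, we find the exact exponent of the privacy-insensitive share needed to restore a threat.

### 1.2. Literature Review

**Selling data to competitors.** Defensive adoption of personalized pricing goes back to Thisse and Vives (1988). Montes et al. (2019) study a supplier whose fee reflects the loss from facing an informed rival. LLW is the closest paper. Its Sections 4.2 and 4.3 extend threat elimination to two positive privacy costs and to exact identification that sometimes fails, and explicitly leave noisy predictions uncovered. Its Appendix EC.2.2 bounds the threat, under a Lipschitz assumption, by the amount of information a sole subscriber can use. We bound that amount from primitives.

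**Privacy choice and hold-up.** The unraveling of participation under a sunk cost is the logic of Diamond (1971). Chen and Zhang (2026) apply it to tracking and include privacy-insensitive consumers. Madarász and Pycia (2025) show that buyers choosing among signal processes select a cheapest one whatever its content. The common-cost case of our Proposition 1(B) follows this familiar logic. Our contribution concerns heterogeneous costs that approach zero, where unraveling may succeed or fail. We know of no earlier criterion separating the two cases. Rhodes and Zhou (2025) study a different issue, the externality that consumers who share data impose on others.

**Segmentation and noisy information.** Bergemann et al. (2015) show how pooling leads a seller to charge the lowest valuation in a segment. Ali et al. (2023) use an infinite sequence of shrinking segments in a model of verifiable disclosure. Our construction borrows both ideas. Its segments overlap so that every targeted consumer expects a positive rent. Our uniqueness proof is a contagion argument in the style of Rubinstein (1989).

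**Roadmap.** Section 2 gives the model, Section 3 the main results, and Section 4 two extensions. Section 5 concludes. The appendix contains all proofs.

## 2. Model and the Value of Platform Data

**Market and data technology.** Finitely many sellers with zero production cost face a unit mass of consumers with unit demand. A consumer's type $\theta$ lists her valuations $v_i\le\bar v$, where $\bar v\ge1$, and her privacy cost $c\ge0$. Types have an arbitrary distribution $F$, and $H(u)=F(c\le u)$.

Seller 1 is the sole subscriber. A *technology* is a pair $(q,\pi)$. A consumer who opts in is identified with probability $q(\theta)$. She then incurs $c$, seller 1 observes a signal $s\sim\pi(\cdot\mid\theta)$ in a standard Borel space, and a personalized price replaces seller 1's uniform price. Every other consumer shops anonymously and incurs no privacy cost. LLW study constant $q$ with a signal that reveals valuations.

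**Sequence of events and information.** Sellers choose deterministic uniform prices $p_i\ge0$. Consumers decide whether to opt in before seeing them. Seller 1 observes the uniform prices and the signal, and chooses a possibly random personalized price $P\ge0$. Consumers then purchase. An indifferent consumer opts in, and an identified consumer breaks purchase ties in favor of seller 1. Other ties follow a fixed rule.

A consumer's willingness to pay seller 1 is
$$w=v_1-\max\{0,\max_{j\ne1}(v_j-p_j)\}.$$
Let $\mu\le F$ be the measure of identified consumers and $m$ its total mass. An *equilibrium* satisfies three conditions.

1. A consumer with $q(\theta)>0$ opts in if and only if, at the equilibrium prices,
$$E[(w-P)^+\mid\theta]-(w-p_1)^+\ge c.\tag{1}$$
2. After any uniform prices, $P$ maximizes posterior expected revenue for almost every signal generated by $\mu$.
3. Each uniform price is optimal when $\mu$ is held fixed and personalized prices respond.

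Prices after signals that do not occur are unrestricted, so our upper bounds survive any refinement. In the positive-threat equilibria we construct, all signals occur. Uniqueness refers to uniform prices, $\mu$, and on-path personalized prices, up to null sets.

### 2.1. Seller Adoption and Data Value

Consider two symmetric sellers and commission rate $\gamma\in[0,1)$. Let $R_N$ and $R_B$ be per-seller revenue with no access and bilateral access. Let $R_I$ and $R_U$ be the informed and uninformed sellers' revenues under exclusive access. LLW define
$$G=R_B-R_N,\qquad T=R_N-R_U.$$
Their Lemma 1 and Proposition 1 show that a platform committing to sequential offers can charge each seller $(1-\gamma)(G+T)$ and gain
$$V=2G+2(1-\gamma)T.\tag{2}$$
After a first rejection, it sells exclusive access for $(1-\gamma)(R_I-R_N)$.

These formulas depend only on the four revenues. We take $R_B$ as given, and the bilateral service need not use the same technology as the exclusive one.

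### 2.2. Hotelling Market

In the *Hotelling market*, there are two sellers, $v_1=v-x$, $v_2=v-(1-x)$, $x\sim U[0,1]$, and $c$ is independent of $x$. A uniform price above $v$ is equivalent to $v$, so we take $p_i\in[0,v]$. By LLW's Proposition 3, the symmetric no-data price and revenue are
$$(p^\circ,R_N)=\begin{cases}(v/2,\ v^2/4),&v<1,\\ (v-\tfrac12,\ \tfrac v2-\tfrac14),&1\le v<\tfrac32,\\ (1,\ \tfrac12),&v\ge\tfrac32.\end{cases}$$
The no-data game can have several equilibria, as it does here for $1<v<3/2$. Following LLW, we compute $T$ under the convention that, when $m=0$, sellers play the no-data equilibrium that defines $R_N$.

### 2.3. Scope and Limitations

We generalize the threat-elimination, fee, and provision-rule statements of LLW's Proposition 6. We do not compute bilateral equilibria under noise, and we do not treat random uniform prices or several subscribers. Our converse results are for the Hotelling market. They use technologies tailored to the cost distribution, with identification probabilities that vary by location.

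## 3. Exclusive-Access Equilibrium

Define
$$I(H)=\int_0^{1/2}\frac{\ln H(u)}{\ln u}\,du\in[0,\infty],$$
where the integrand is $+\infty$ when $H(u)=0$. The integral diverges when consumers with very small privacy costs are sufficiently scarce.

### 3.1. A Divergent Integral: Eliminating the Threat

**Proposition 1 (Threat elimination for every technology).** *In the general market of Section 2:*

*(A) Under every technology, every equilibrium satisfies*
$$m\le 2\exp\{9\bar v\log_2(16\bar v)-2I(H)\}.$$

*(B) If $I(H)=\infty$, then $m=0$, and the equilibrium uniform prices and revenues are exactly those of the pure-strategy equilibria of the no-data game.*

*(C) If $I(H)=\infty$ and there are two symmetric sellers, then $T=0$, each fee is $(1-\gamma)G$, and $V=2G$.*

Costs bounded away from zero give $I(H)=\infty$. This covers LLW's baseline, two-type, and imperfect-identification models. A positive lower bound is not necessary, however. For $H(u)=\exp(-u^{-a})$ with $a>0$, the integral diverges exactly when $a\ge1$.

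The intuition is as follows. Consumers with cost near $u$ need an expected discount of about $u$. Seller 1 grants it only if they are pooled with a group whose willingness to pay is about $u$ lower and whose relative size is at least of order $u$. That group needs a discount of its own. Each step thus uses up about $u$ of the valuation range and multiplies the required mass by about $u$. Reaching mass $H(u)$ takes roughly $\ln H(u)/\ln u$ such steps. The integral measures the range that the whole chain needs.

### 3.2. A Convergent Integral: Restoring the Threat

**Proposition 2 (Exact criterion).** *In the Hotelling market:*

*(A) If $v\le2/3$ or $I(H)=\infty$, then $T=0$ in every equilibrium under every technology.*

*(B) If $v>2/3$ and $I(H)<\infty$, then for every $\zeta>0$ there is a technology with an equilibrium in which $T>0$ and $R_I>R_N$. The technology depends only on location, and its signal is always within $\zeta$ of the identified consumer's location.*

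The integral is finite whenever $H(u)\ge u^\alpha$ near zero for some $\alpha>0$. This includes exponential costs and uniform costs on an interval starting at zero. It is also finite for lognormal costs, whose integrand is of order $\ln(1/u)$. In all these examples, almost every consumer has a strictly positive privacy cost.

The technology targets some of seller 2's customers and sometimes understates their taste for seller 1. Seller 1 optimally takes the report at face value. Consumers opt in for the chance of an error, and seller 2 loses them.

By (2), any bilateral service with $-(1-\gamma)T<G<0$ then becomes profitable. Since $R_I>R_N$, exclusive access needs no subsidy. The threat is therefore unaffected by the limited commitment to subsidies in LLW's Proposition 2.

### 3.3. Equilibrium Selection

If $H(0)=0$, an equilibrium without disclosure also exists. LLW's selection rule, which favors the uninformed seller, would not choose the equilibrium in Proposition 2(B). To remove this dependence on selection, give a share $\varepsilon$ of consumers at every location zero privacy cost:
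$$H_\varepsilon=\varepsilon+(1-\varepsilon)H.$$

**Proposition 3 (The criterion without selection).** *In the Hotelling market, let $v\in(2/3,1)\cup(3/2,\infty)$.*

*(A) If $I(H)=\infty$, the supremum of $|T|$ over all technologies and equilibria under $H_\varepsilon$ tends to zero as $\varepsilon\to0$.*

*(B) If $I(H)<\infty$, there are a technology as in Proposition 2(B) and a constant $\tau>0$ such that, for every $\varepsilon\in(0,1]$, the equilibrium under $H_\varepsilon$ is unique and has $T\ge\tau$.*

Under exact identification, only the insensitive consumers can opt in, and their effect vanishes with their share. In part (B), they set off disclosure by a group whose size does not vanish.

## 4. Extensions

### 4.1. Size of the Restored Threat

For $v\ge3/2$ and a small common privacy cost, LLW's threat under mandatory collection is $3/8$.

**Proposition 4 (A large threat).** *In the Hotelling market with $v\ge3/2$:*

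*(A) Every equilibrium under every technology has $T\le3/8$.*

*(B) Suppose $I(H)<\infty$, and multiply all privacy costs by $\sigma$. For every sufficiently small $\sigma>0$, some technology has an equilibrium with $(p_1,p_2)=(0.88,0.76)$, $m=0.18$, and $T=0.2112$.*

The rejecting seller loses over 42% of its no-data revenue, which is over 56% of its loss under mandatory collection. We do not claim that $0.2112$ is the largest attainable threat.

### 4.2. Privacy-Insensitive Consumers

LLW's common privacy cost passes the integral test. We next ask how many exceptions to it can be tolerated.

**Proposition 5 (Critical share).** *In the Hotelling market, let $v\in(2/3,1)\cup(3/2,\infty)$ and $d=\min\{3v/2-1,1\}$. Fix $\kappa>0$. Suppose a share $\varepsilon=\bar c^{\,\kappa/\bar c}$ of consumers has zero privacy cost and the rest have cost $\bar c\in(0,1)$.*

*(A) If $\kappa>d$, then for every $\tau>0$ and all sufficiently small $\bar c$, every equilibrium under every technology has $T\le\tau$.*

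*(B) If $\kappa<d$, there is $\tau>0$ such that, for all sufficiently small $\bar c$, some technology has a unique equilibrium, and it has $T\ge\tau$.*

The constant $d$ is the highest willingness to pay seller 1 among seller 2's no-data customers. The critical share falls faster than exponentially in $1/\bar c$.

## 5. Conclusion and Managerial Implications

Whether consent protects a rejecting seller against every data product depends on the lower tail of privacy costs. The model has two practical implications.

**First, measure the least concerned consumers.** Convergence of $I(H)$ depends only on $H$ near zero. Average privacy concern does not reveal whether the guarantee holds.

**Second, examine how scores err.** Arbitrarily small errors can restore defensive fees. Sellers and regulators should therefore ask what signal a rival would receive after a rejection, and whether it systematically understates willingness to pay.

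The largest attainable threat and the case of several informed rivals remain open.

---

# Appendix

Section EC.1 states the subgame results, Section EC.2 proves the propositions, and Section EC.3 proves the lemmas.

## EC.1. The Exclusive-Access Subgame

### EC.1.1. Restrictions on All Equilibria

In an equilibrium of the general market, set
$$b=\min\{w,p_1\},\qquad N(t)=\mu(b\le t),\qquad t_0=\min\{p_1,\bar v\}.$$
Then $N(t_0)=m$.

**Lemma EC.1.** *For $t\le0$, $N(t)\le H(0)$. For $t\le t_0$ and $0<h<u$,*
$$\bar v\,N(t-h)\ge(u-h)\,[N(t)-F(c<u)].$$

The remaining lemmas concern the Hotelling market. No-data demand $D_i$ is $\min\{v-p_i,(1+p_j-p_i)/2\}$, truncated to $[0,1]$. Seller 1's uniform price affects only its anonymous revenue. We refer to that revenue and to seller 2's total revenue as the *uniform-price payoffs*.

**Lemma EC.2.** *At every price pair, each uniform-price payoff is within $vm$ of $p_iD_i$. If $v\notin[1,3/2]$, then along any sequence of cost distributions, technologies, and equilibria with $m\to0$, we have $(p_1,p_2)\to(p^\circ,p^\circ)$ and $T\to0$.*

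### EC.1.2. Ladder Technologies

Index locations by $z=v_1-v_2=1-2x$, which has density $1/2$ on $[-1,1]$. Then $w=\min\{v_1,z+p_2\}$.

Fix $\eta,\delta\in(0,1/2]$ and let $\Gamma=2/(\eta\delta)$. A *ladder for $H$* consists of:

- points $a_0>a_1>\cdots$ in $[-1,0]$, with nonincreasing widths $\ell_k=a_k-a_{k+1}$;
- nonincreasing rents $u_k\in(0,(1-\delta)\ell_{k+1}]$;
- probabilities $q_k\in(0,1]$ such that the masses $m_k=q_kH(u_k)\ell_k/2$ are positive and satisfy
$$m_{k+1}\ge\Gamma u_km_k\quad\text{for all }k\ge0.\tag{EC.1}$$

Its *reach* is $\sum_kq_k\ell_k/2$, which bounds the identified mass in any equilibrium.

Rung $k$ consists of the locations $z_k(r)=a_{k+1}+r\ell_k$ with $r\in(0,1]$. Define
$$g_k(r)=z_k(r)-z_{k+1}(r)=r\ell_k+(1-r)\ell_{k+1},\qquad \lambda_k(r)=\frac{u_k}{g_k(r)}\le1-\delta.$$
A consumer at $z_k(r)$ who opts in is identified with probability $q_k$. Her signal is $z_{k+1}(r)$ with probability $\lambda_k(r)$, and $z_k(r)$ otherwise. Consumers off the ladder are never identified. The signal error is at most $\ell_0$.

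Call $(p_1,p_2)$ *admissible* if $v_2\ge p_2$ and $\eta\le z+p_2\le p_1$ throughout the ladder. In that case $w=z+p_2$ there. We call $P=s+p_2$ the *face-value price*.

**Lemma EC.3.** *Fix a ladder and admissible anticipated uniform prices.*

*(A) Face-value pricing, together with opting in on rung $k$ exactly when $c\le u_k$, satisfies the consent and personalized-pricing conditions. It gives $m=\sum_km_k$.*

*(B) If $H(0)>0$, this is the only profile that satisfies them, up to null sets.*

*(C) Given these consent decisions, if seller 2 actually charges $p$, every identified consumer with $z+p\ge\eta$ buys from seller 1.*

For $v>2/3$, let $Z=(-p^\circ,\min\{0,v-1\})$. This interval is nonempty, and its length is $d$ when $v\notin[1,3/2]$. On $Z$, we have $v_2>p^\circ$ and $0<z+p^\circ<p^\circ$.

**Lemma EC.4.** *Let $v>2/3$, and let $Z_0\subset Z$ be a closed interval. There are $\eta\in(0,1/10]$ and $\bar\rho\in(0,1/3]$, depending only on $v$ and $Z_0$, with the following property. Every ladder in $Z_0$ with parameter $\eta$ and reach at most $\bar\rho$ has an equilibrium with the profile of Lemma EC.3(A), $|p_i-p^\circ|\le\eta$, and*
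$$(p_1,p_2,T)=\begin{cases}\left(\frac v2,\ \frac{v-m}2,\ \frac{m(2v-m)}4\right),&v<1,\\[2pt] (p^\circ,\ p^\circ,\ p^\circ m),&1\le v<\frac32,\\[2pt] \left(1-\frac{2m}3,\ 1-\frac{4m}3,\ \frac{4m}3-\frac{8m^2}9\right),&v\ge\frac32.\end{cases}$$
*In particular, $T\ge m/4$. If $H(0)>0$ and $v\notin[1,3/2]$, the equilibrium is unique.*

**Lemma EC.5.** *Suppose $I(H)<\infty$. Fix $\eta$ and set $\delta=1/2$. For each large integer $J$, there are widths $\ell_0=2^{-J}\ge\ell_1\ge\cdots$, whose sum tends to zero as $J\to\infty$, with the following property. For every cost distribution $H'\ge H$, there are probabilities $q_k$, with $q_0=1$, that make these widths and the rents $u_k=\ell_k/4$ a ladder for $H'$.*

## EC.2. Proofs of Main Results

**Proof of Proposition 1.** For part (A), assume $m>0$ and construct a sequence starting at $t_0$. If $N(t_j)>2H(2^{-k})$ for some $k\ge2$, let $k(j)$ be the least such $k$ and set $t_{j+1}=t_j-2^{-k(j)-1}$. Otherwise stop. Lemma EC.1 with $u=2^{-k(j)}$ and $h=u/2$ gives
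$$N(t_{j+1})\ge\frac{N(t_j)}{4\bar v\,2^{k(j)}}.\tag{EC.2}$$

Every step starts at a point with $N(t_j)>H(0)$, so $t_j>0$. Every step has length at most $1/8$. If $n_k$ counts the steps with $k(j)=k$, it follows that
$$\sum_{k\ge2}n_k2^{-k}\le2\left(\bar v+\tfrac18\right)\le\tfrac94\bar v.\tag{EC.3}$$

Fix $K\ge2$. While $N(t_j)>2H(2^{-K})$, the sequence continues with $k(j)\le K$. By (EC.3), there is therefore a first $j$ with $N(t_j)\le2H(2^{-K})$. Multiplying (EC.2) over the preceding steps shows that $H(2^{-K})>0$ and
$$\ln\frac1{H(2^{-K})}\le\ln\frac2m+\sum_{k=2}^Kn_k\ln(4\bar v2^k).\tag{EC.4}$$

The interval $[2^{-K},2^{-K+1}]$ contributes at most $\omega_K\ln(1/H(2^{-K}))$ to $I(H)$, where $\omega_K=2^{-K}/((K-1)\ln2)$. These weights satisfy $\sum_{K\ge2}\omega_K=1/2$ and, for $k\ge2$,
$$\ln(4\bar v2^k)\sum_{K\ge k}\omega_K\le2^{1-k}\,\frac{k+\log_2(4\bar v)}{k-1}\le2^{1-k}\log_2(16\bar v).$$
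Multiply (EC.4) by $\omega_K$, sum over $K$, and apply (EC.3). This gives
$$I(H)\le\tfrac12\ln(2/m)+\tfrac92\bar v\log_2(16\bar v),$$
which is part (A).

If $I(H)=\infty$, then $m=0$. Uniform-price deviations leave $\mu$ fixed, so sellers face exactly their no-data payoffs and must play a no-data equilibrium. Conversely, $I(H)=\infty$ implies $H(0)=0$. Any pure no-data equilibrium is then supported by setting $P>\bar v$ after every signal. This proves (B). Part (C) follows from the convention in Section 2.2 and the formulas in Section 2.1. ∎

**Proof of Proposition 2.** If $I(H)=\infty$, apply Proposition 1. If $v\le2/3$, consumers with $x>1-v/2$ have $v_1<0$. Seller 2 can therefore earn $v^2/4$ by charging $v/2$. No price earns more than $\max_pp(v-p)=v^2/4$, so $T=0$. This proves (A).

For (B), choose a nondegenerate closed interval $Z_0\subset Z$, taking $Z_0=[-1/5,-1/10]$ when $v\ge3/2$. Obtain $\eta$ and $\bar\rho$ from Lemma EC.4. For large $J$, Lemma EC.5 gives a ladder that fits in $Z_0$, has reach at most $\bar\rho$, and has $\ell_0<\zeta$. Lemma EC.4 gives an equilibrium with $T\ge m/4>0$.

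If $v<3/2$, seller 1 earns $R_N$ from anonymous consumers and a positive amount from identified ones. If $v\ge3/2$, its anonymous revenue is $p_1^2/2\ge1/2-2m/3$. Each identified consumer pays at least $1-\eta-1/5>2/3$. In both cases $R_I>R_N$. ∎

**Proof of Proposition 3.** By monotone convergence, $I(H_\varepsilon)\to I(H)$. If the limit is infinite, Proposition 1(A) gives $m\to0$ uniformly over technologies and equilibria. Lemma EC.2 then gives (A).

For (B), keep the ladder from the proof of Proposition 2(B). Replacing $H$ by $H_\varepsilon$ multiplies $m_k$ by $1-\varepsilon+\varepsilon/H(u_k)$. This factor is at least one and is nondecreasing in $k$. Thus (EC.1) still holds, and the reach is unchanged. Since $H_\varepsilon(0)>0$, Lemma EC.4 gives a unique equilibrium. Its threat is at least $\tau=\frac14\sum_km_k$, with the masses computed under $H$. ∎

**Proof of Proposition 4.** At price $1/2$, seller 2 serves every $x>3/4$ even if seller 1 charges zero. Hence $R_U\ge1/8$, which proves (A).

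*(1) The technology.* Set $\eta=0.004$ and $\delta=1/2$. Take $J$ so large that the widths in Lemma EC.5 sum to at most $0.001$ and $\Gamma2^{-J-2}\le1$. For $\sigma\le1$, apply that lemma to $H'(u)=H(u/\sigma)\ge H(u)$. Above rung 0, add copies of it with total width between $0.361$ and $0.362$. Condition (EC.1) is preserved.

As $\sigma\to0$, $H'(2^{-J-2})\to1$, so the total mass eventually exceeds $0.18$. Scale all $q_k$ by a common factor to make it exactly $0.18$. Position the ladder so that $z+0.76\in[0.135,0.5]$ throughout.

The prices $(0.88,0.76)$ are admissible and cover the market. Under Lemma EC.3(A), seller 2 has demand $0.56-0.18=0.38$ and revenue $0.2888$. Thus $T=0.2112$. Seller 1's anonymous revenue at price $p$ is at most $p(1.76-p)^+/2$, and it attains the maximum of this bound at $p=0.88$. It remains to check seller 2's deviations. The identified density in $z$ is at most $1/2$.

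*(2) An increase by $\Delta$.* By Lemma EC.3(C), seller 2 serves no identified consumer. Its anonymous buyers satisfy $z+0.76\le0.88-\Delta$. Its demand is therefore zero or at most
$$\tfrac12(0.76-\Delta)+\mu(z+0.76>0.88-\Delta)\le\tfrac12\left[0.76-\Delta+\min\{(\Delta-0.38)^+,0.36\}\right].$$
The deviation is unprofitable if $(0.76+\Delta)\min\{(\Delta-0.38)^+,0.36\}\le\Delta^2$. This is immediate for $\Delta\le0.38$. For $0.38\le\Delta\le0.76$, the left side is at most $\Delta^2-0.38(0.76-\Delta)$. For $\Delta\ge0.76$, it is at most $0.72\Delta\le\Delta^2$.

*(3) A reduction by $\Delta\le0.76$.* Anonymous demand is at most $(0.76+\Delta)/2$. By Lemma EC.3(C), seller 2 can win an identified consumer only if $z+0.76<\Delta+\eta$. Such consumers have mass at most $(\Delta-0.131)^+/2$. The deviation is therefore unprofitable if $(0.76-\Delta)(\Delta-0.131)\le\Delta^2$, that is, if
$$2\Delta^2-0.891\Delta+0.09956\ge0.$$
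This holds because the discriminant is $0.793881-0.79648<0$. ∎

**Proof of Proposition 5.** *(A)* Let $\bar v=\max\{v,1\}$. Choose $\delta\in(0,1)$ with $d/(1-\delta)<\kappa$. Set $h=(1-\delta)\bar c$ and $\Lambda=\bar v/(\delta\bar c)$. Lemma EC.1 with $u=\bar c$ gives
$$N(t)\le\varepsilon+\Lambda N(t-h)\quad\text{for }t\le t_0.$$

As a function of $x$, $b$ is nonincreasing and 2-Lipschitz. Let $b_0=\max\{0,b(1)\}$. Then $N(t)\le\varepsilon$ for $t<b_0$. Iterating $K=\lfloor d/h\rfloor+1$ times from $\min\{t_0,b_0+d\}$ gives
$$N(b_0+d)\le\varepsilon(K+1)\Lambda^K=\exp\left\{-\left(\kappa-\frac d{1-\delta}+o(1)\right)\frac{\ln(1/\bar c)}{\bar c}\right\}.$$
This tends to zero uniformly over technologies and equilibria.

If $p_1\le d$, then $m=N(b_0+d)$, and Lemma EC.2 applies.

Suppose $p_1>d$. Consider seller 2's no-data customers, those with $x>\max\{1/2,1-v/2\}$. If $v<1$, they have $b\le v_1\le d<p_1$. If $v>3/2$, they have $b\le b(1)+1$, and $p_1>p^\circ$. In either case they satisfy $b\le b_0+d$, and the anonymous ones buy from seller 2 if it charges $p^\circ$. Hence $T\le p^\circ N(b_0+d)\to0$.

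*(B)* Choose $\delta\in(0,1/2]$ and $\beta>0$ with $\kappa/(1-\delta)+3\beta<d$. Take a closed interval $Z_0\subset Z$ of length $\kappa/(1-\delta)+3\beta$, and obtain $\eta$ and $\bar\rho$ from Lemma EC.4. None of these choices depends on $\bar c$. Set
$$\ell=\frac{\bar c}{1-\delta},\qquad K_0=\lfloor\beta/\ell\rfloor,\qquad K=K_0+\left\lceil\frac{\kappa+\beta/2}{\bar c}\right\rceil.$$

Give rungs $0,\dots,K$ width $\ell$, and halve the width at each later rung. The total width is $(K+2)\ell\le\kappa/(1-\delta)+2\beta+3\ell$, so the rungs fit in $Z_0$ for small $\bar c$. Let $u_k=(1-\delta)\ell_{k+1}$. Then $H(u_k)=1$ for $k<K$, and $H(u_k)=\varepsilon$ for $k\ge K$.

Set $m_k=\bar\rho\ell/2$ for $k\le K_0$, and $m_{k+1}=\Gamma\bar c\,m_k$ for $k\ge K_0$. For small $\bar c$, we have $\Gamma\bar c\le1/2$, so (EC.1) holds. We also have $\Gamma^{\kappa+\beta/2}\bar c^{\,\beta/2}\le1$, which implies $(\Gamma\bar c)^{K-K_0}\le\varepsilon$.

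The implied probabilities $q_k=2m_k/(H(u_k)\ell_k)$ are therefore at most $\bar\rho$ for $k\le K$. For $k\ge K$, we have $q_{k+1}/q_k=2\Gamma\bar c\le1$. We obtain a ladder with reach at most $\bar\rho$ and $m\ge\bar\rho\beta/2$. Lemma EC.4 gives a unique equilibrium, with $T\ge\bar\rho\beta/8$. ∎

## EC.3. Proofs of Results in the Appendix

**Proof of Lemma EC.1.** Since $P\ge0$, condition (1) implies $c\le w^+-(w-p_1)^+=b^+$ for identified consumers. This proves the first claim.

Let $y=t-h$. If $y\le0$, identified consumers with $b\le t$ have $c\le h<u$, so the right side of the second claim is nonpositive.

Now let $y>0$, and note that $y\le\min\{p_1,\bar v\}$. Let $\mu_s$ be the posterior after signal $s$. An optimal price satisfies $P\mu_s(w\ge P)\ge y\mu_s(w\ge y)$. It follows that
$$(y-P)^+\mu_s(w\ge P)\le y\,\mu_s(w<y).$$
Integrating over signals and prices gives
$$\int E[(y-P)^+\mathbf 1_{\{w\ge P\}}\mid\theta]\,d\mu\le y\,\mu(w<y)\le\bar vN(y).$$

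Pointwise, $(y-P)^+\mathbf 1_{\{w\ge P\}}\ge(w-P)^+-(w-y)^+$. By (1), the integrand is thus at least
$$c+(w-p_1)^+-(w-y)^+=c-(b-y)^+.$$
So the integrand, which is nonnegative, is at least $u-h$ on $\{b\le t,\ c\ge u\}$. That set has $\mu$-measure at least $N(t)-F(c<u)$. ∎

**Proof of Lemma EC.2.** Anonymous consumers behave as in the no-data game, and each identified consumer changes a payoff by at most $v$. This proves the first claim. Since $p_iD_i$ is continuous on $[0,v]^2$, every limit point of equilibrium prices as $m\to0$ is a no-data equilibrium. It suffices to show that this equilibrium is unique for $v\notin[1,3/2]$.

Each seller can earn positive revenue with a small price, so $p_i>0$ and $0<D_i<1$ in equilibrium. There are three cases.

- If $p_1+p_2<2v-1$, the first-order conditions give $(1,1)$, which requires $v>3/2$.
- If $p_1+p_2>2v-1$, they give $(v/2,v/2)$, which requires $v<1$.
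- If $p_1+p_2=2v-1$, then $D_1+D_2=1$, and the one-sided conditions are $D_i\le p_i\le2D_i$. Summing them gives $v\in[1,3/2]$. ∎

**Proof of Lemma EC.3.** Let $M_k(r)\,dr$ be the identified mass on rung $k$. A signal on rung 0 reveals location. Signal $z_{k+1}(r)$ comes from two locations:

- $z_{k+1}(r)$, with weight $(1-\lambda_{k+1})M_{k+1}\ge\delta M_{k+1}$;
- $z_k(r)$, with weight $\lambda_kM_k=u_kM_k/g_k$.

Call their willingness to pay $w_L<w_H$. At any rival price, $w_H-w_L\le g_k$. If $w_L>0$, only $w_L$ and $w_H$ can be optimal prices. The price $w_L$ is strictly better when $w_L$ times the first weight exceeds $w_H-w_L$ times the second. It is therefore uniquely optimal if $w_L\ge\eta$ and
$$\eta\delta M_{k+1}(r)>u_kM_k(r).\tag{EC.5}$$

*(A)* Under face-value pricing, the gain on the left side of (1) is $\lambda_kg_k=u_k$, because $w\le p_1$. Thus $M_k=m_k$. Condition (EC.1) gives $\eta\delta m_{k+1}\ge2u_km_k$, which implies (EC.5).

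*(B)* Zero-cost consumers opt in because $w\le p_1$. Hence $M_k\ge m_kH(0)/H(u_k)>0$, and all signals occur. An optimal price is never below face value, so the gain on rung $k$ is at most $u_k$ and $M_k\le m_k$. Fix any $r$ outside the null set on which one of these statements, or price optimality, fails.

Since $u_k\to0$ and $H$ is right-continuous, $H(u_{k+1})<2H(0)$ for all large $k$. Then $M_{k+1}>m_{k+1}/2$, so (EC.5) holds for all large $k$.

Whenever (EC.5) holds at $k$, signal $z_{k+1}(r)$ is priced at face value. Consumers at $z_k(r)$ then gain $u_k$, so $M_k=m_k$. If $k\ge1$, this gives (EC.5) at $k-1$. Downward induction proves the claim.

*(C)* Admissibility gives $v_1=z+v_2\ge\eta$ on the ladder. A consumer with $z+p\ge\eta$ thus has willingness to pay at least $\eta$. If she is the lower type in her signal, (EC.5) shows that seller 1 serves her. If she is the higher or only type, any price that excludes her earns zero and is not optimal. ∎

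**Proof of Lemma EC.4.** Choose $\eta\le1/10$ so that, throughout the box $\mathcal B=[p^\circ-\eta,p^\circ+\eta]^2$, we have $0<D_i<1$ and, on $Z_0$,
$$v_2>p_2,\qquad \eta\le z+p_2<p_1.$$
If $v\notin[1,3/2]$, also require that $\mathcal B$ avoid the line $p_1+p_2=2v-1$. All prices in $\mathcal B$ are admissible.

Use the consent profile of Lemma EC.3(A), and let seller 1 choose its lowest optimal personalized price after any deviation. At prices in $\mathcal B$, every identified consumer would buy from seller 2 if anonymous. By Lemma EC.3(C), she buys from seller 1. The uniform-price payoffs on $\mathcal B$ are therefore
$$p_1D_1\quad\text{and}\quad p_2(D_2-m).$$
Each is the minimum of two concave quadratics in the seller's own price, and hence is concave.

The listed prices tend to $(p^\circ,p^\circ)$ as $m\to0$. For $v<1$, they solve the first-order conditions on the branch $D_i=v-p_i$. For $v\ge3/2$, they solve them on the branch $D_i=(1+p_j-p_i)/2$. For $1\le v<3/2$, the one-sided conditions are $\frac12\le p^\circ\le1$ and $\frac12-m\le p^\circ\le1-2m$, which hold for small $m$. No deviation within $\mathcal B$ is therefore profitable.

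No-data revenue against $p^\circ$ is strictly concave where positive, so its unique maximizer is $p^\circ$. Every price at distance at least $\eta$ from $p^\circ$ thus loses at least a fixed positive amount. By uniform continuity and the $vm$ bound in Lemma EC.2, these deviations remain unprofitable when $\bar\rho$ is small. This proves existence. Substitution gives the formulas for $T$, and $m\le1/3$ gives $T\ge m/4$.

Finally, let $H(0)>0$ and $v\notin[1,3/2]$. Every equilibrium has identified mass at most $\bar\rho$. By Lemma EC.2, its prices lie in the interior of $\mathcal B$ when $\bar\rho$ is small. Lemma EC.3(B) then determines consent and personalized prices. The two linear first-order conditions have the listed prices as their only solution. ∎

**Proof of Lemma EC.5.** Since $I(H)<\infty$, we have $H(u)>0$ for all $u>0$. Define
$$\bar m_j=H(2^{-j-2})\,2^{-j-1},\qquad n_j=\left\lceil\frac2j\log_2\frac1{\bar m_{j+1}}\right\rceil\ge1.$$
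Take $J$ so large that $\Gamma2^{-j-2}\le2^{-j/2}$ for all $j\ge J$. Arrange the rungs in consecutive blocks $j=J,J+1,\dots$, where block $j$ has $n_j$ rungs of width $2^{-j}$. Then $u_k=\ell_k/4\le\ell_{k+1}/2$, as required.

Set $m_0=H'(u_0)\ell_0/2$ and $m_{k+1}=\Gamma u_km_k$, so that (EC.1) holds. The masses are positive, decreasing, and below one. The first mass in block $j+1$ is at most $2^{-jn_j/2}\le\bar m_{j+1}$. Since $H'\ge H$, every $q_k=2m_k/(H'(u_k)\ell_k)$ lies in $(0,1]$, and $q_0=1$.

It remains to bound the total width. Let $L_j=\log_2(1/H(2^{-j-3}))$. Then $n_j\le7+2L_j/j$. On $[2^{-j-4},2^{-j-3}]$, the integrand of $I(H)$ is at least $L_j/(j+4)$. Hence
$$\sum_{j\ge1}\frac{2^{-j-4}L_j}{j+4}\le I(H)<\infty.$$
It follows that $\sum_{j\ge1}n_j2^{-j}<\infty$. The total width $\sum_{j\ge J}n_j2^{-j}$ therefore tends to zero as $J\to\infty$. ∎
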